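# How Many Proposals Does Variance Reduction with Mixtures Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling becomes cheap when only the weights of $k$ fixed proposal distributions are learned. Existing guarantees compete with the best mixture, but do not say how good that mixture can be. We answer this question for least squares in dimension $d$. For every $k\ge\exp(\sqrt d\log^{18}d)$, the best $k$ proposals for the hardest dataset give a second moment $R(k^{-1/d})+o(1)$ times that of the ideal sampler, where $R$ is the value of an explicit one-dimensional Gaussian problem. This reveals a sharp threshold $R(1)\in(1,\pi/2)$. Ratios just above it take $\exp(\tilde\Theta(\sqrt d))$ proposals, and ratios below it take $\exp(\Theta(d))$. For clustering with $K$ centers, in contrast, $O(K/\varepsilon)$ proposals give ratio $4/3+\varepsilon$, and $4/3$ is optimal in general metrics.

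## 1 Introduction

Stochastic solvers for empirical risk minimization estimate the gradient from randomly drawn datapoints. The variance is smallest when each point is drawn with probability proportional to its gradient norm. This ideal distribution changes with the model parameter, and learning it point by point takes several passes over the data.

Borsos et al. (2019) avoid this cost by fixing a dictionary of $k$ proposal distributions in advance. Their algorithm VRM learns the mixture weights, with regret measured against the best mixture. They construct dictionaries heuristically for linear regression and $k$-means, and leave the design of better proposals as an open question.

**Which proposals?** A regret bound is only as useful as its comparator. We therefore ask how close the mixtures of $k$ proposals can come to the ideal sampler, *simultaneously for all values of the parameter*. The proposals may depend on the dataset, but their number may not depend on its size. We measure closeness by the ratio of second moments. In this paper we:

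- determine the optimal ratio for least squares, up to $o(1)$, for every $k\ge\exp(\sqrt d\log^{18}d)$ (Theorem 8),
- show that this range of $k$ is optimal up to the logarithmic factor, and that polynomially many proposals improve the ratio from $d$ to $O(\sqrt d)$ but never to $d^{o(1)}$ (Theorem 9),
- give a dictionary of linear size for clustering whose ratio is optimal in general metrics (Theorem 11).

**Related Work:** Fixed importance sampling for stochastic gradients was analyzed by Zhao & Zhang (2015). Borsos et al. (2018) and Zhao et al. (2025) learn distributions over individual points, and He & Owen (2014) optimize the weights of given proposals. A single distribution serving all parameters is the subject of sensitivity sampling (Langberg & Schulman, 2010), which gives ratio $d$ in our setting. We are not aware of earlier work on the optimal ratio as a function of $k$.

The closest mathematics comes from communication complexity. Chakrabarti & Regev (2012) show that most projections of a Gaussian set of measure $e^{-o(d)}$ are nearly mixtures of unit-variance normals. Our lower bound finds the exact variance at every exponential rate. The scale $\sqrt d$ appears in the log-rank bound of Lovett (2016) and in its proof by Gaussian rounding (Rothvoss, 2014).

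We also borrow several tools. Decompositions of measures into well-behaved components at a small information cost are due to Austin (2018) and Eldan (2020). Sparsifying a mixture by sampling goes back to Wyner (1975), and the Gaussian channel in Section 5 is the usual test channel of rate–distortion theory. We use the positive random features of Choromanski et al. (2021), and we bound estimators through cumulants in the spirit of Schramm & Wein (2022).

## 2 Problem Setup

Let $P=(p_1,\dots,p_k)$ be distributions on $[n]$, and write $p(i)=[p_1(i),\dots,p_k(i)]$. If $\ell(i)$ is the gradient norm of point $i$, the best mixture has second moment $\|\ell\|_P^2/n^2$, where

$$\|\ell\|_P^2=\min_{w\in\Delta_k}\sum_{i=1}^n\frac{\ell(i)^2}{w^\intercal p(i)},\qquad \frac00:=0 .$$

The ideal sampler has second moment $\|\ell\|_1^2/n^2$. Optimizing over a scale factor gives

$$\|\ell\|_P=\inf_{q\in\operatorname{cone}(P)}\ \frac12\sum_i\Big(q(i)+\frac{\ell(i)^2}{q(i)}\Big).\tag{1}$$

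Thus $\|\cdot\|_P$ is convex and positively homogeneous on $\mathbb R^n$. The *ratio* of $P$ is $\rho(P)=\sup_\theta\|\ell_\theta\|_P^2/\|\ell_\theta\|_1^2$, where $\ell_\theta$ lists the gradient norms at parameter $\theta$.

We study the family $\ell_\theta(i)=|\langle z_i,\theta\rangle|$ with $z_i,\theta\in\mathbb R^d$, and define

$$\rho(d,k)=\sup_{n,\ z_1,\dots,z_n}\ \inf_{|P|\le k}\rho(P).$$

This captures least squares. The loss $\frac12(\langle x_i,\theta\rangle-y_i)^2$ has gradient norm $|\langle z_i,(\theta,-1)\rangle|$ with $z_i=\|x_i\|(x_i,y_i)$. Conversely, any $z_i$ arises from $x_i=z_i/\sqrt{\|z_i\|}$ and $y_i=0$. So the optimal ratio for regression with $d$ features lies between $\rho(d,k)$ and $\rho(d+1,k)$.

The ratio also relates the comparator of VRM to the best distribution over individual points.

**Lemma 1.** *For every trajectory $\theta_1,\dots,\theta_T$,*

$$\min_{w\in\Delta_k}\sum_{t,i}\frac{\ell_{\theta_t}(i)^2}{w^\intercal p(i)}\le\rho(P)\min_{q\in\Delta_n}\sum_{t,i}\frac{\ell_{\theta_t}(i)^2}{q(i)}.$$

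*Proof.* The two minima are $\|\bar\ell\|_P^2$ and $\|\bar\ell\|_1^2$, where $\bar\ell=(\sum_t\ell_{\theta_t}^2)^{1/2}$. If $\theta=\sum_tZ_t\theta_t$ with independent standard normal $Z_t$, then $\bar\ell=\sqrt{\pi/2}\,\mathbb E\ell_\theta$. The claim follows from convexity. ∎

**Notation.** Throughout, $L=\log d$, $Z$ is a standard normal variable and $G$ is a standard normal vector. Both are independent of everything else. The density of $vZ$ is $\varphi_v$, and $\varphi=\varphi_1$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. Asymptotic notation refers to $d\to\infty$ and is uniform over the data. We write $o_P$ and $O_P$ for bounds in probability.

## 3 The One-Dimensional Problem

Suppose for the moment that the $z_i$ are Gaussian. Quantizing them into $k$ cells shrinks the standard deviation in each direction by the factor $v=k^{-1/d}$. Viewed along $\theta$, a mixture of cells then looks like a mixture of normals of width $v$. This suggests defining, for $0<v\le1$,

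$$R(v)=\sup_{a\in\mathbb R}\ \inf_{w}\ \frac{1}{(\mathbb E|a+Z|)^2}\int\frac{(a+z)^2\varphi(z)^2}{(w*\varphi_v)(z)}\,dz,\tag{2}$$

where $w$ ranges over probability measures on $\mathbb R$. Set $R(0)=1$. For $v<1$ we write $\tau=v/\sqrt{1-v^2}$. As functions of $z$,

$$\varphi(z)\,\varphi_\tau(z-b)\ \propto\ \varphi_v\big(z-(1-v^2)b\big).\tag{3}$$

**Lemma 2.** *The function $R$ is continuous and nondecreasing on $[0,1]$, and $1<R(v)<\pi/2$ for $v>0$.*

The proof is in Appendix A. A rough numerical evaluation suggests $R(1)\approx1.13$, which we do not use. We will show that no dataset is harder than this Gaussian picture, and that on the hardest dataset no dictionary improves on it.

## 4 Decomposing a Dataset

Let $M(x,y)$ be a finite real matrix of rank at most $d$. Its rows will be datapoints and its columns parameters. Draw $x\sim\mu$ and $y\sim\pi$ independently.

A *decomposition* of $\mu$ is a finite-valued label $J$ jointly distributed with $x$. We write $\mu_J$ for the conditional law of $x$. The *information* of the decomposition is $I(x;J)=\mathbb E\,\mathrm{KL}(\mu_J\|\mu)$. When $J'$ decomposes $\pi$, we take $(x,J)$ and $(y,J')$ to be independent.

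We use two elementary facts. First, the negative part of $\log(\mu_J(x)/\mu(x))$ has mean at most 1, so for $\beta>1$,

$$\Pr\big(\mu_J(x)>\beta\mu(x)\big)\le\frac{I(x;J)+1}{\log\beta}.\tag{4}$$

Second, let $r$ and $r'$ be random variables with $0\le r'\le\min(r,\beta)$, and let $\hat r$ average $N$ independent copies of $r$. Bounding the variance of $r'$ gives

$$\mathbb E(\mathbb Er'-\hat r)_+\le\sqrt{\beta\,\mathbb Er/N}.\tag{5}$$

Let $s_i$ be the singular values of $M$ as an operator from $L_2(\pi)$ to $L_2(\mu)$. Define

$$\sigma^2=\sum_is_i^2=\mathbb EM^2,\qquad S=\sum_is_i^2\log\frac{\sigma^2}{s_i^2},\qquad\Phi(\mu,\pi)=\sigma+\sqrt{S/L}.$$

Then $\sigma\le\Phi\le2\sigma$. We call $(\mu,\pi)$ *stable* if

$$\mathbb E\,\Phi(\mu_J,\pi_{J'})\ge(1-L^{-4})\,\Phi(\mu,\pi)$$

for all decompositions $J,J'$ of information at most $\sqrt dL^4$ each.

**Lemma 3.** *Every $\mu\times\pi$ is a convex combination $\sum_lc_l\,\mu_l\times\pi_l$ of $\exp(O(\sqrt dL^{17}))$ products such that*

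$$\sum_{l\ \mathrm{unstable}}c_l\,\sigma(\mu_l,\pi_l)\le\sigma(\mu,\pi)/d.$$

**Lemma 4.** *Let $(\mu,\pi)$ be stable with $\sigma=1$. There are decompositions $J,J'$ of information at most $\sqrt dL^4$, vectors $X=X(x,J)$ and $Y=Y(y,J')$ in $\mathbb R^d$, and numbers $a=a(J,J')\in[-8,8]$ with the following properties. Write*

$$\xi=\langle X,Y\rangle,\quad A=\operatorname{Cov}(X|J),\quad B=\operatorname{Cov}(Y|J'),\quad s^2=\operatorname{tr}AB.$$

*(i) $\mathbb E(M-a-\xi)^2=o(1)$ and $a^2+s^2=1+o_P(1)$.*

*The remaining statements hold conditionally on the labels, uniformly in their values, and also with $Y,B$ in place of $X,A$.*

*(ii) $X$ is centered, $\|A\|\le8$ and $A\preceq L^{-2}\mathbb I$. For symmetric $H$, $\operatorname{Var}(X^\intercal HX)\le4L^{-2}\operatorname{tr}(HAH)$.*

*(iii) For fixed $\lambda\ge0$, $\mathrm{KL}\big(\sqrt\lambda X+G\,\big\|\,\mathcal N(0,\mathbb I+\lambda A)\big)=o(1)$.*

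*(iv) For each fixed integer $r\ge1$, $\mathbb E\xi^r=\mathbb E(sZ)^r+o(1)$. For independent $\hat X\sim\mathcal N(0,A)$ and $\hat Y\sim\mathcal N(0,B)$ and fixed $\lambda$, $\mathbb Ee^{\lambda\langle\hat X,\hat Y\rangle}=e^{\lambda^2s^2/2}+o(1)$.*

*Proof sketch.* For Lemma 3, we split unstable pairs repeatedly and use (5) to keep the number of pieces small. For Lemma 4, we choose decompositions that minimize an entropy functional. Their second-order optimality condition is a Poincaré-type inequality, which bounds all cumulants. Stability allows us to discard the directions in which the conditional covariance has grown. Full proofs are in Appendices B and C.

## 5 The Optimal Ratio

### 5.1 Building the dictionary

We begin with an average-case version of (1). Let

$$\mathcal C_k(\mu,\pi)=\inf_q\tfrac12\,\mathbb E\big[q+M^2/q\big],$$

where $q(x,y)$ ranges over sums of at most $k$ nonnegative rank-one matrices. A constant $q$ gives $\mathcal C_1\le\sigma$.

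**Lemma 5.** *Fix $v,\eta\in(0,1]$. Let $\log k=d\log(1/v)+\eta d$ if $v<1$, and $\log k=\sqrt dL^6$ if $v=1$. For large $d$, every stable pair satisfies*

$$\mathcal C_k(\mu,\pi)\le\big(\sqrt{R(v)}+O(\eta)\big)\,\mathbb E|M|,$$

*with an absolute constant in $O(\eta)$.*

*Proof.* The case $\sigma=0$ is trivial. Normalize $\sigma=1$ and apply Lemma 4.

**Choosing a profile.** For each $(a,s)\in[-8,8]\times[0,8]$ there is a function $h\ge0$ with

$$\frac12\,\mathbb E\Big[\eta+h(sZ)+\frac{(a+sZ)^2}{\eta+h(sZ)}\Big]<\sqrt{R(v)}\,\mathbb E|a+sZ|+\eta.\tag{6}$$

For $s=0$, take $h=|a|$. For $s>0$, take $h(sz)=c\,(w*\varphi_v)(z)/\varphi(z)$, with $w$ nearly optimal in (2) for the shift $a/s$ and with the best constant $c$.

Since $\eta>0$, the left side of (6) is continuous under $L_1$ perturbations of $w*\varphi_v$. We may therefore take $w$ to have a continuous compactly supported density if $v<1$, and finite support if $v=1$. By (3), $h$ then has the form

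$$h(t)=\mathbb E\,\omega(t+\tau sZ)\quad(v<1),\qquad h(t)=\sum_ic_ie^{\lambda_it}\quad(v=1).$$

Here $\omega\ge0$ is bounded and uniformly continuous, and the sum is finite with $c_i\ge0$. Inequality (6) is strict and continuous in $(a,s)$. By compactness, finitely many choices of $\omega$, or of $(c_i,\lambda_i)_i$, serve all $(a,s)$.

For each value of $(J,J')$, we will construct a distribution $\Gamma$ and nonnegative rank-one matrices $r_u(x,y)$ such that, conditionally on the labels,

$$\mathbb E\int r_u\,d\Gamma(u)\le\mathbb Eh(sZ)+o(1),\qquad\int r_u\mathbb 1\{r_u\le\beta\}\,d\Gamma(u)\ge h(\xi)-o_P(1).\tag{7}$$

Here $\log\beta=d\log(1/v)+\eta d/2$ if $v<1$, and $\log\beta=\sqrt dL$ if $v=1$.

**The case $v<1$.** Put $A'=A+\mathbb I/d$ and $\Gamma=\mathcal N(0,(1+\tau^2)A')$. Let $\Lambda_u(x)$ be the density of $\mathcal N(X,\tau^2A')$ with respect to $\Gamma$, and set

$$r_u=\Lambda_u(x)\,\omega(\langle u,Y\rangle).$$

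Apply Lemma 4(ii) to $X$ with $H=A'^{-1}$, where $\operatorname{tr}(HAH)\le d^2$, and to $Y$ with $H=A'$. This gives

$$X^\intercal A'^{-1}X\le d+o_P(d),\qquad Y^\intercal A'Y=s^2+o_P(1).$$

Integrating against $\Lambda_u\,d\Gamma$ amounts to substituting $u=X+\tau A'^{1/2}G$. Hence $\int r_u\,d\Gamma=h(\xi)+o_P(1)$, and this integral is bounded. Under the same substitution,

$$\log\Lambda_u=d\log\frac1v-\frac{\|G\|^2}2+\frac{\|A'^{-1/2}X+\tau G\|^2}{2(1+\tau^2)}\le d\log\frac1v+o_P(d).$$

Together with Lemma 4(iv), these facts give (7).

**The case $v=1$.** It suffices to treat $h(t)=e^{\lambda t}$, since finitely many constructions can be mixed. Replacing $Y$ by $-Y$ if necessary, assume $\lambda\ge0$. Take $\Gamma=\mathcal N(0,\mathbb I)$ and

$$r_u=e^{\sqrt\lambda\langle u,X\rangle-\lambda\|X\|^2/2}\cdot e^{\sqrt\lambda\langle u,Y\rangle-\lambda\|Y\|^2/2}\cdot\mathbb 1\{u\in\mathcal G\}.$$

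Without the indicator, $r_u$ would integrate to $e^{\lambda\xi}$, whose mean we cannot control.

To define $\mathcal G$, let $\Lambda_X(u)$ be the density of $\sqrt\lambda X+G$ with respect to $\Gamma$. Define $\Lambda_Y,\Lambda_{\hat X},\Lambda_{\hat Y}$ likewise. With $\epsilon\to0$ slowly, put

$$\mathcal G=\{\Lambda_X\le(1+\epsilon)\Lambda_{\hat X}\}\cap\{\Lambda_Y\le(1+\epsilon)\Lambda_{\hat Y}\}.$$

The first part of (7) follows from

$$\mathbb E\int r_u\,d\Gamma=\int_{\mathcal G}\Lambda_X\Lambda_Y\,d\Gamma\le(1+\epsilon)^2\,\mathbb Ee^{\lambda\langle\hat X,\hat Y\rangle}=e^{\lambda^2s^2/2}+o(1).$$

For the second part, completing the square shows that the truncated integral equals

$$e^{\lambda\xi}\Pr(U\in\mathcal G,\ r_U\le\beta\mid X,Y),\qquad U=\sqrt\lambda(X+Y)+G.$$

Since $\operatorname{tr}A,\operatorname{tr}B\le8\sqrt d$, we have $r_U\le\exp(O_P(\sqrt d))$. It remains to show that $\Pr(U\notin\mathcal G)=o(1)$.

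By Lemma 4(iii) and Pinsker's inequality, the first condition in $\mathcal G$ fails at $\sqrt\lambda X+G$ with probability $o(1)$. Data processing and Lemma 4(iii) for $Y$ give

$$\mathrm{KL}(U\,\|\,\sqrt\lambda X+G)\le\mathrm{KL}(\sqrt\lambda Y+G\,\|\,G)\le o(1)+\lambda^2\|B\|^2/4=O(1).$$

An event of vanishing probability still has vanishing probability after a change of measure with bounded relative entropy. So the first condition holds at $U$ with probability $1-o(1)$. The second condition is symmetric.

**Sparsifying.** Draw the labels, draw $u\sim\Gamma$, and form the rank-one matrix

$$r=\frac{\mu_J(x)\pi_{J'}(y)}{\mu(x)\pi(y)}\,r_u(x,y).$$

Put $\beta'=\exp(\sqrt dL^5)$. Let $r'$ equal $r$ where the fraction is at most $\beta'$ and $r_u\le\beta$, and zero elsewhere. Let $q$ be $\eta$ plus the average of $\lceil d\beta\beta'\rceil\le k-1$ independent copies of $r$.

By (7), $\mathbb Eq\le\eta+\mathbb Eh(sZ)+o(1)$. By (5), $q\ge\eta+\bar r-o_P(1)$, where $\bar r(x,y)$ is the mean of $r'(x,y)$. By Bayes' rule, (4) and (7), $\bar r$ is the conditional expectation given $(x,y)$ of a nonnegative variable that is at least $h(\xi)-o_P(1)$.

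Lemma 4(i) and (iv) make $M^2$ asymptotically uniformly integrable, and all denominators are at least $\eta$. Jensen's inequality therefore gives

$$\mathbb E\frac{M^2}q\le\mathbb E\frac{M^2}{\eta+h(\xi)}+o(1)=\mathbb E\frac{(a+sZ)^2}{\eta+h(sZ)}+o(1).$$

Finally, $\mathbb E|M|=\mathbb E|a+sZ|+o(1)$. This is bounded below by an absolute constant, because $a^2+s^2=1+o_P(1)$. Averaging (6) over the labels finishes the proof. ∎

**Lemma 6.** *With $v,\eta,k$ as in Lemma 5 and $d$ large,*

$$\rho\big(d,\ k\exp(O(\sqrt dL^{17}))\big)\le R(v)+O(\eta).$$

*Proof.* Let $E\subset\ell_1^n$ be the space of vectors $(\langle z_i,\theta\rangle)_i$. Choose an Auerbach basis $(e_j)$ of $E$, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $\mu$ be the average of the $|e_j|$. Then

$$|f(i)|\le d\,\mu(i)\,\|f\|_1\qquad(f\in E).\tag{8}$$

Let $\pi$ be a finitely supported distribution on the unit sphere of $E$, and put $M(i,f)=f(i)/\mu(i)$ on the support of $\mu$. Then $\mathbb E|M|=1$ and $\sigma\le\sqrt d$.

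Apply Lemma 3. Choose $q_l$ by Lemma 5 on each stable piece, and choose the best constant on each unstable piece. The matrix

$$q=\sum_lc_l\frac{\mu_l\times\pi_l}{\mu\times\pi}\,q_l$$

is entrywise a convex combination of the $q_l$. Hence $\frac12\mathbb E[q+M^2/q]\le\sqrt{R(v)}+C\eta$ for an absolute constant $C\ge1$.

The row factors of $q$, multiplied by $\mu$ and normalized, form a dictionary $P$. By (1), $\mathbb E_{f\sim\pi}\|f\|_P\le\sqrt{R(v)}+C\eta$. By Markov's inequality, an $\Omega(\eta)$ fraction of $\pi$ satisfies $\|f\|_P\le\sqrt{R(v)}+2C\eta$.

Now take a $1/d$-net of the unit sphere with at most $(3d)^d$ elements. Repeat the construction, each time with $\pi$ uniform on the net points not yet served. After $O(dL/\eta)$ rounds, the union of the dictionaries serves the whole net. Every unit vector is a nonnegative combination of net points with total weight at most $d/(d-1)$, so convexity extends the bound to all of $E$. ∎

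### 5.2 A matching lower bound

**Lemma 7.** *If $k^{-1/d}\to v>0$, then $\liminf\rho(d+1,k)\ge R(v)$.*

*Proof.* Let $x,y$ be independent and uniform on

$$\mathcal B=\{x\in d^{-2}\mathbb Z^d:\|x\|\le\sqrt d\},$$

and put $M=\langle x,y\rangle/\sqrt d$. Fix $a_0\in\mathbb R$. We use the datapoints $(x,1)$ and the parameters $(y/\sqrt d,a_0)$.

The lattice cells around $\mathcal B$ fill a ball up to a $o(1)$ fraction of its volume. Hence, given $y$, the variable $M$ is asymptotically $\mathcal N(0,\|y\|^2/d)$, uniformly in $y$ and with bounded second moment. In particular, $M$ converges in law to $Z$.

A dictionary of ratio $\rho$ thus yields a matrix $q=\sum_{j\le k}u_j(x)w_j(y)$ with nonnegative factors such that

$$\mathbb Eq=1,\qquad\mathbb E\big[(a_0+M)^2/q\big]\le\rho\,\big(\mathbb E|a_0+Z|+o(1)\big)^2.\tag{9}$$

**Removing small rectangles.** The matrix $q$ is a nonnegative combination of indicators of rectangles $\{u_j>b\}\times\{w_j>b'\}$. Call a rectangle *large* if its probability is at least $\epsilon=1/(kd^2)$. Let $\tilde q\le q$ be the contribution of the large rectangles.

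A point $(x,y)$ in a small rectangle of index $j$ satisfies

$$\Pr_{x'}\big(u_j(x')\ge u_j(x)\big)\cdot\Pr_{y'}\big(w_j(y')\ge w_j(y)\big)<\epsilon.$$

The two factors are independent, and each stochastically dominates a uniform variable on $[0,1]$. So this event has probability at most $\epsilon(1+\log(1/\epsilon))$. Since $\log k=O(d)$, a union bound gives $\Pr(\tilde q\ne q)=o(1)$.

**Entropy forces variance.** Call a product distribution on $\mathcal B^2$ *wide* if its relative entropy to the uniform distribution is at most $\log k+d^{3/4}$. Under such a distribution, perturb $x$ and $y$ independently and uniformly within their lattice cells. The differential entropies of the perturbed vectors sum to at least $d\log(2\pi e)-\log k-o(d)$.

Gaussians maximize entropy for a given covariance. The covariances $A_0,B_0$ of the perturbed vectors therefore satisfy $\det(A_0B_0)^{1/d}\ge v^2-o(1)$. By the arithmetic–geometric mean inequality, every wide distribution has

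$$\operatorname{Var}M\ge\operatorname{tr}(A_0B_0)/d-o(1)\ge v^2-o(1).\tag{10}$$

**Large rectangles give normal mixtures.** Let $\mathcal M$ be the set of measures $w*\varphi_v$, where $w$ is nonnegative with mass at most one. It is convex, compact in the vague topology, and contains zero. Metrize this topology by $\sum_i2^{-i}|\int\psi_i\,d(\nu-\nu')|$, with $(\psi_i)$ dense in the unit ball of $C_0(\mathbb R)$. The distance to $\mathcal M$ is then a convex function.

We claim that the law of $M$ on any large rectangle is at distance $o(1)$ from $\mathcal M$. Apply Lemma 3 to the uniform distribution on the rectangle. Discard pieces whose weight is below $1/d$ times the average weight. The remaining pieces have density at most $k\exp(O(\sqrt dL^{17}))$ with respect to the uniform distribution on $\mathcal B^2$, so they are wide. Since $|M|\le\sqrt d$, (10) and Lemma 3 show that the unstable ones have total weight $o(1)$.

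On each remaining stable piece, apply Lemma 4 to $M/\sigma$, where $\sigma$ belongs to that piece. By Markov's inequality and the density bound, all but a $o(1)$ fraction of the products $\mu_J\times\pi_{J'}$ are wide and satisfy Lemma 4(i) conditionally.

Consider any sequence of these products. Pass to a subsequence on which $a$ and $s$ converge, and $\sigma$ converges in $(0,\infty]$. Then $M/\sigma$ converges to $a+sZ$ in law and in its first two moments, with $a^2+s^2=1$. There are two cases.

- If $\sigma\to\infty$, the law of $M$ tends vaguely to zero, because $a+sZ$ has no atom at the origin.
- Otherwise the law of $M$ tends to a normal law, whose variance is at least $v^2$ by (10).

Both limits belong to $\mathcal M$. Convexity proves the claim.

**Passing to the limit.** By convexity again, along a subsequence the law of $M$ weighted by $\tilde q$ converges vaguely to some $w*\varphi_v\in\mathcal M$. For continuous compactly supported $\psi\ge0$,

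$$\frac{(a_0+M)^2}q\ge2|a_0+M|\,\psi(M)\,\mathbb 1\{\tilde q=q\}-\tilde q\,\psi(M)^2.$$

Take expectations, pass to the limit and maximize over $\psi$. This gives

$$\liminf\mathbb E\frac{(a_0+M)^2}q\ge\int\frac{(a_0+z)^2\varphi(z)^2}{(w*\varphi_v)(z)}\,dz.$$

Completing $w$ to a probability measure only decreases the right side. Compare with (9) and take the supremum over $a_0$. ∎

Combining the two bounds gives our main result.

**Theorem 8.** *As $d\to\infty$, uniformly over all $k\ge\exp(\sqrt d\log^{18}d)$,*

$$\rho(d,k)=R\big(k^{-1/d}\big)+o(1).$$

*Proof.* Since $R$ is continuous, it suffices to show $\rho(d,k)\to R(v)$ along sequences with $k^{-1/d}\to v\in[0,1]$. The lower bound is Lemma 7 in dimension $d-1$, and it is trivial for $v=0$. For the upper bound with $v=1$, apply Lemma 6 and let $\eta\to0$. For $v<1$, apply it with any $v'\in(v,1)$ and sufficiently small $\eta$. Then let $\eta\to0$ and $v'\downarrow v$. ∎

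## 6 Small Dictionaries

### 6.1 Least squares

**Theorem 9.** *We have $\rho(d,1)=d$. For an absolute constant $C$ and $d\ge2$, $\rho(d,Cd\log d)\le2\sqrt d$. If $m$ is even and $m^r\le d$, then*

$$\rho(d,k)\ge(\pi/2)^r\,k^{-\sqrt{8/m}}.$$

*Proof.* If a mixture $q$ satisfies $|f|\le c\|f\|_1q$, then $\|f\|_P^2\le c\|f\|_1^2$. So (8) gives $\rho(d,1)\le d$. The standard basis vectors as datapoints give equality.

For the second claim, the space $E$ embeds into $\ell_1^k$ with distortion 2 for some $k\le Cd\log d$ (Talagrand, 1990). Its image is the range of a projection of norm at most $\sqrt d$ (Kadec & Snobar, 1971). So there are linear maps $V:E\to\ell_1^k$ and $W:\ell_1^k\to E$, of operator norms at most $2$ and $\sqrt d$, with $WV$ equal to the identity. Take proposals proportional to $|We_j|$, where $e_j$ are the coordinate vectors. Then $|f|\le\sum_j|(Vf)_j|\,|We_j|$, and the right side has mass at most $2\sqrt d\|f\|_1$.

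For the lower bound, let $x,y$ be uniform on $(\{\pm1\}^m)^r$, and put

$$M=\prod_{i=1}^r\frac{\langle x_i,y_i\rangle}{\sqrt m}.$$

This matrix has rank at most $m^r$. Since $m$ is even, $\mathbb E_x|M|=\big(\sqrt m\binom m{m/2}2^{-m}\big)^r\le(2/\pi)^{r/2}$.

The Markov operator $\mathcal K$ with kernel $M^2$ multiplies each Fourier character of degree $j$ by a number in $[0,\delta^j]$, where $\delta=\sqrt{2/m}$. Bonami's (1970) inequality states that $\sum_S\delta^{|S|}\hat u(S)^2\le\|u\|_{1+\delta}^2$. With Cauchy–Schwarz and duality it gives

$$\|\mathcal Ku\|_{1/\alpha}\le\|u\|_{1+\delta},\qquad\alpha=\delta/(1+\delta).$$

View the proposals $p_j$ as densities with respect to the uniform distribution, and let $\bar p=\sum_jp_j$. We may assume $\bar p>0$. The functions $u_j=p_j\bar p^{-\alpha}\le p_j^{1-\alpha}$ satisfy $\|u_j\|_{1+\delta}\le1$. For any mixtures $q(\cdot,y)$,

$$\mathbb E[M^2q\,\bar p^{-\alpha}]\le\mathbb E\max_j\mathcal Ku_j\le k^\alpha,\qquad\mathbb E[M^2\bar p^{-\alpha/2}]=\mathbb E\,\bar p^{-\alpha/2}\ge k^{-\alpha/2}.$$

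Cauchy–Schwarz gives $\mathbb E[M^2/q]\ge k^{-2\alpha}\ge k^{-2\delta}$, which proves the claim. ∎

Taking $m$ to be a large constant shows that $k\le d^{O(1)}$ forces ratio $d^{\Omega(1)}$. Taking $r=1$ shows that the formula of Theorem 8 fails when $\log k=o(\sqrt d)$. Together with Lemma 2, we obtain a sharp threshold.

**Corollary 10.** *Fix $\rho_0>1$, and let $k$ be the least integer with $\rho(d,k)\le\rho_0$. If $\rho_0<R(1)$, then $\log k=\Theta(d)$. If $R(1)<\rho_0<\pi/2$, then $\log k=\tilde\Theta(\sqrt d)$.*

### 6.2 Clustering

For the $k$-means loss with a set $C$ of $K$ centers, the gradient norm of $x_i$ is proportional to $\ell_C(i)=\operatorname{dist}(x_i,C)$. Here far fewer proposals suffice. The argument combines the triangle inequality of sensitivity sampling with an oversampled solution, a device used by Feldman et al. (2013).

**Theorem 11.** *Let $\varepsilon>0$. Every dataset in a Euclidean or finite metric space has a dictionary of at most $K(1+1/\varepsilon)+1$ proposals with ratio at most $\frac43(1+\varepsilon/2)^2$. In general metrics, no number of proposals independent of $n$ guarantees a ratio below $4/3$, even for $K=1$.*

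*Proof.* Let $\Delta=\min_{|C|\le K}\|\ell_C\|_1$. Choose a set $B$ minimizing $\|\ell_B\|_1+\varepsilon\Delta|B|/K$. If $\Delta=0$, take the distinct datapoints. Then $|B|\le K(1+1/\varepsilon)$, and comparison with $B\cup C$ gives

$$\sum_i(\ell_B(i)-\ell_C(i))_+\le\varepsilon\|\ell_C\|_1.$$

The dictionary consists of the uniform distribution on each cluster of $B$ and, if $\ell_B\ne0$, the distribution proportional to $\ell_B$.

Let $b_i\in B$ be the center of $x_i$. The vector $u(i)=\ell_B(i)+\operatorname{dist}(b_i,C)$ lies in the cone of the dictionary. It satisfies $\ell_C\le u\le3\ell_C+2(\ell_B-\ell_C)_+$. Considering $u\le3\ell_C$ and $u>3\ell_C$ separately gives

$$u/3+\ell_C^2/u\le\tfrac43\ell_C+\tfrac23(\ell_B-\ell_C)_+.$$

Substituting $q=u/\sqrt3$ in (1) proves the upper bound.

For the lower bound, take $n$ points at mutual distance 2. For each $\ell\in\{1,3\}^n$, add a center with these distances to the points and distance 2 to the other centers. Fix $k$ proposals, and let $\Omega$ contain the points where all of them are at most $n^{-1/2}$. Then $|\Omega|\ge n-k\sqrt n$.

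Choose the $\ell(i)$ independently, equal to 3 with probability $1/4$. As $n\to\infty$, with high probability $\|\ell\|_1\sim3n/2$, $\sum_\Omega\ell^2\sim3n$, and $\sum_\Omega p_j\ell^2\le3+o(1)$ for every $j$. By Cauchy–Schwarz, $\|\ell\|_P^2\ge(3-o(1))n^2$. The ratio is therefore at least $4/3-o(1)$. ∎

## 7 Conclusion

For least squares, once $\log k$ exceeds $\sqrt d$ by a polylogarithmic factor, the best achievable quality of a dictionary is given by a one-dimensional Gaussian problem. For clustering, a dictionary of linear size is already within a factor of about $4/3$ of the ideal sampler.

These results concern the existence of dictionaries and not the time needed to compute them. Theorem 8 is asymptotic, and we have not optimized its logarithmic factor. The exact ratio for $\log k\ll\sqrt d$, including the best exponent for polynomial dictionaries, remains open.

## A One-Dimensional Problem Proofs

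*Proof of Lemma 2.* **Continuity.** For $0<v<v'$, the density $\varphi_{v'}$ is a mixture of translates of $\varphi_v$, and $\varphi_{v'}\ge(v/v')\varphi_v$. Hence $R(v)\le R(v')\le(v'/v)R(v)$.

For continuity at zero, let $h(z)=\mathbb E|a+z+\tau Z|\ge|a+z|$. By (3), the density proportional to $h\varphi$ is admissible in (2). Its value is at most $\mathbb Eh(Z)/\mathbb E|a+Z|\le1+\tau$.

**Lower bound.** Take $a=0$, and let $p$ be the density proportional to $|z|\varphi(z)$. For $q=w*\varphi_v$ and every $t$,

$$\int p^2/q\ge1+\|p-q\|_1^2\ge1+\big(|\hat p(t)|-e^{-v^2t^2/2}\big)_+^2.$$

The last term is positive for some $t$, since $p$ is not smooth.

**Upper bound.** Let $v=1$. The choice $w=\delta_0$ gives $(1+a^2)/(\mathbb E|a+Z|)^2$, which tends to 1 as $|a|\to\infty$.

The function $t\mapsto\mathbb E|\sqrt t+Z|$ is strictly concave, because its derivative is the average of $\varphi$ over $[0,\sqrt t]$. For $a\ne0$ and an independent copy $Z'$ of $Z$, Jensen's inequality gives

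$$\mathbb E|a+Z|>\mathbb E|aZ'+Z|=\sqrt{2(1+a^2)/\pi}.$$

So $w=\delta_0$ stays uniformly below $\pi/2$ outside any neighborhood of $a=0$. At $a=0$, the choice $w=\frac12(\delta_\lambda+\delta_{-\lambda})$ gives

$$\tfrac\pi2e^{\lambda^2/2}\,\mathbb E[Z^2/\cosh\lambda Z]=\tfrac\pi2\big(1-\lambda^2+O(\lambda^4)\big).$$

For small fixed $\lambda>0$, continuity in $a$ handles a neighborhood of zero. ∎

## B Regular Random Vectors

Let $X$ be a finitely supported random vector in $\mathbb R^d$, and put $U=X+G$. We call $X$ *regular* if every polynomial $F(x,u)$ of degree at most two in $x$, evaluated at $(X,U)$, satisfies

$$\operatorname{Var}\mathbb E[F|X]\le\mathbb E\operatorname{Var}(F|X)+\mathbb E\|\nabla_xF\|^2.\tag{11}$$

Regularity is preserved by translations. It is also preserved by an orthogonal projection $Q$. To see this, apply (11) to $\mathbb E_{G'}F(Qx,Qu+(\mathbb I-Q)G')$, where $G'$ is an independent copy of $G$, and use Jensen's inequality.

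Taking $F$ to depend on one argument only gives

$$\operatorname{Var}F(X)\le\mathbb E\|\nabla F(X)\|^2\quad(\deg F\le2),\qquad\operatorname{Var}F(U)\le2\,\mathbb E\|\nabla F(U)\|^2.\tag{12}$$

The second inequality holds for all polynomials and uses the Gaussian Poincaré inequality. The first implies $\operatorname{Cov}X\preceq\mathbb I$.

**Lemma 12.** *Let $X$ be an $\mathbb R^d$-valued function on a finite probability space. There is a decomposition of information $O(L)(1+\mathbb E\|X\|^2)$ such that $X$ is regular given each label.*

*Proof.* First reveal the least integer $j\ge0$ with $\|X\|^2\le2^j$. Its entropy is at most $(1+\mathbb Ej)\log2\le\mathbb E2^j\le1+2\mathbb E\|X\|^2$. It therefore suffices to achieve information $O(bL)$ when $\|X\|^2\le b$.

**An extremal decomposition.** The function $\psi(s)=s\log(e^2b/s)$ is nonnegative and concave on $[0,b]$, with $\psi'\ge1$. For a distribution $\nu$ on the underlying space, let

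$$\Psi(\nu)=I_\nu(X;U)+\mathbb E_\nu\operatorname{tr}\psi\big(\operatorname{Cov}_\nu(X|U)\big).$$

This function is continuous, and $0\le\Psi\le b/2+b\log(e^2d)$.

Choose a decomposition minimizing its information plus $2\,\mathbb E\Psi(\mu_J)$. A minimizer exists by compactness and Carathéodory's theorem. Comparison with the trivial decomposition bounds its information by $O(bL)$.

**The second-order condition.** Fix a piece $\nu$ and a function $h(X)$ with mean zero under $\nu$. Split $\nu$ into the equally likely pieces $(1\pm\epsilon h)\nu$, and let $\chi$ denote the sign. Per unit mass of the piece, the information grows by $\frac12\epsilon^2\mathbb Eh^2+o(\epsilon^2)$. The first term of $\Psi$ drops by $I(\chi;U)\ge\frac12\epsilon^2\mathbb E\bar h^2$, where $\bar h=\mathbb E[h|U]$.

For the second term, condition on $U=u$. Let $\tilde X=X-\mathbb E[X|u]$, let $A_u$ be its covariance, and put

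$$c=\operatorname{Cov}(h,\tilde X\,|\,u),\qquad D=\operatorname{Cov}(h,\tilde X\tilde X^\intercal\,|\,u).$$

The two new covariances are $A_u\pm\epsilon D+O(\epsilon^2)$. Their conditional average is $A_u-\epsilon^2cc^\intercal+o(\epsilon^2)$. For small $\epsilon$ they have the same range as $A_u$, so we work on that range, in an eigenbasis with eigenvalues $s_i>0$.

The second-order term of $\operatorname{tr}\psi$ in direction $D$ is

$$-\frac12\sum_{i,j}D_{ij}^2\,\frac{\log s_i-\log s_j}{s_i-s_j}\le-\sum_{i,j}\frac{D_{ij}^2}{s_i+s_j},$$

where the divided difference is $1/s_i$ if $s_i=s_j$. Thus $\operatorname{tr}\psi$ drops on average by at least

$$\epsilon^2\Big(\|c\|^2+\sum_{i,j}\frac{D_{ij}^2}{s_i+s_j}\Big)+o(\epsilon^2).$$

The drop is nonnegative for all $u$ and $\epsilon$, since $\operatorname{tr}\psi$ is concave and monotone. Fatou's lemma and minimality give

$$\mathbb E\Big[\bar h^2+\|c\|^2+\sum_{i,j}\frac{D_{ij}^2}{s_i+s_j}\Big]\le\frac12\,\mathbb Eh^2.\tag{13}$$

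**Duality.** Let $F$ be as in (11), with mean zero. Given $U=u$, write

$$F=\bar F+\langle g,\tilde X\rangle+\langle H,\tilde X\tilde X^\intercal-A_u\rangle$$

with $H$ symmetric. Then

$$\mathbb E[hF|u]=\bar h\bar F+\langle c,g\rangle+\langle D,H\rangle,\qquad\mathbb E[\|\nabla_xF\|^2|u]\ge\|g\|^2+\sum_{i,j}(s_i+s_j)H_{ij}^2.$$

Cauchy–Schwarz and (13) give $(\mathbb EhF)^2\le\frac12\mathbb Eh^2\cdot\mathbb E[F^2+\|\nabla_xF\|^2]$. Taking $h=\mathbb E[F|X]$ and using $\mathbb EF^2=\mathbb Eh^2+\mathbb E\operatorname{Var}(F|X)$ yields (11). ∎

**Lemma 13.** *Let $X$ be centered and regular, with covariance $A$ and cumulant tensors $\kappa_r$. Then $\|\kappa_{r+1}\|\le4^rr!\,\|A\|$ for all $r\ge1$. Moreover, for $0<t\le1/128$,*

$$\mathrm{KL}\big(\sqrt tX+G\,\big\|\,\mathcal N(0,\mathbb I+tA)\big)=O\big(t^3\|A\|^2+d\,e^{-1/(64t)}\big).$$

*Proof.* **Cumulants.** Define the symmetric Appell tensors $P_r$ of $X$ by

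$$\sum_{r\ge0}\frac{\langle\zeta^{\otimes r},P_r(x)\rangle}{r!}=\frac{e^{\langle\zeta,x\rangle}}{\mathbb Ee^{\langle\zeta,X\rangle}}.$$

For a symmetric tensor $S$, let $S[\cdot]$ denote contraction in as many indices as the argument has. For $r\ge1$, the generating function gives

$$\mathbb EP_r(X)=0,\qquad\nabla S[P_r]=r\,S[P_{r-1}],\qquad\mathbb E[X\otimes P_r(X)]=\kappa_{r+1}.$$

The Appell tensors of $G$ are the Hermite tensors $H_j$. Different orders are orthogonal, and $\mathbb E\,S[H_j(G)]^2=j!\|S\|^2$ for $S$ of order $j$.

Work in an eigenbasis of $A$, with eigenvalues $s_i$. For $I=(i_1,\dots,i_r)$, put $s_I=s_{i_1}+\dots+s_{i_r}$. We claim that for symmetric $S$ of order $r$,

$$\mathbb E\,S[P_r(X)]^2\le b_r\sum_Is_IS_I^2,\qquad b_r=16^{r-1}\big((r-1)!\big)^2.\tag{14}$$

For $r=1$ this is an equality. For $r\ge2$, set

$$F(x,u)=\sum_{j=0}^{r-2}\binom{r-2}jS\big[P_{r-j}(x)\otimes H_j(u-x)\big].$$

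The identity $(j+1)\binom{r-2}{j+1}=(r-2-j)\binom{r-2}j$ gives

$$\nabla_xF=2\sum_{j=0}^{r-2}\binom{r-2}jS[P_{r-1-j}\otimes H_j].$$

Two further differentiations with the same identity give $\nabla_x^3F=0$, so (11) applies. Also, $\mathbb E[F|X]=S[P_r(X)]$.

Use Hermite orthogonality in (11), and apply the induction hypothesis to each slice of $S$. The resulting constant in (14) is at most

$$\sum_{j=1}^{r-2}\binom{r-2}j^2j!\,b_{r-j}+4\sum_{j=0}^{r-2}\binom{r-2}j^2j!\,b_{r-1-j}\le\frac{5e-1}{16}\,b_r\le b_r.$$

Here we used $\binom{r-2}j(r-1-j)!\le(r-1)!/j!$. This proves (14).

Write $\kappa=\kappa_{r+1}$. Entries containing an index with $s_i=0$ vanish, and we omit them. Fix $i$ and take $S_I=\kappa_{iI}/s_I$. Cauchy–Schwarz applied to $\mathbb E[X_iS[P_r(X)]]$ gives $\sum_I\kappa_{iI}^2/s_I\le b_rs_i$. Therefore

$$\sum_{i,I}\kappa_{iI}^2\,\frac{s_i}{s_I}\le b_r\|A\|^2.$$

Since $\kappa$ is symmetric, we may average $s_i/s_I$ over the $r+1$ choices of distinguished index. By convexity of $p\mapsto p/(1-p)$, this average is at least $1/r$. Hence $\|\kappa\|^2\le rb_r\|A\|^2$, which proves the first claim.

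**Relative entropy.** Let $V=\sqrt tX+G$, and let $W$ be a polynomial vector field with $\mathbb E\|W(V)\|^2=1$. Put $p(u)=\mathbb EW(\sqrt tu+\sqrt{1-t}\,G)$. Then $\mathbb E\langle X,W(V)\rangle=\mathbb E\langle X,p(U)\rangle$. Parseval's identity for Hermite expansions, applied conditionally on $U$, gives

$$\mathbb E\|\nabla^jp(U)\|^2\le j!\Big(\frac t{1-t}\Big)^j\le j!\,(2t)^j.$$

Let $N=\lfloor1/(128t)\rfloor$ and $c_j=\mathbb E\nabla^jp(U)$. The Appell tensors $P_j^U$ of $U$ satisfy $\mathbb E[P_j^U(U)|X]=P_j(X)$. The remainder

$$\tilde p=p-\sum_{j=0}^Nc_j[P_j^U]/j!$$

has $\mathbb E\nabla^j\tilde p(U)=0$ for $j\le N$, and $\nabla^{N+1}\tilde p=\nabla^{N+1}p$. Applying the second inequality in (12) $N+1$ times gives

$$\mathbb E\|\tilde p(U)\|^2\le(N+1)!\,(4t)^{N+1}\le16^{-(N+1)}\le e^{-1/(64t)}.$$

The term of order $j$ contributes $\langle\kappa_{j+1},c_j\rangle/j!$ to $\mathbb E\langle X,p(U)\rangle$. This vanishes for $j=0$. Otherwise its absolute value is at most $4^j\sqrt{j!}\,(2t)^{j/2}\|A\|$. These bounds halve at each step up to $N$, so the terms with $2\le j\le N$ sum to $O(t\|A\|)$.

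Let $m(V)=\mathbb E[X|V]$. The score of $V$ is $\sqrt t\,m(V)-V$. By integration by parts, the term $j=1$ equals $\sqrt t\,\mathbb E\langle W(V),A(V-\sqrt t\,m(V))\rangle$. Polynomials are dense in $L_2$ of the law of $V$, and $\mathbb E\|X\|^2\le d$. Taking the supremum over $W$ therefore gives

$$\mathbb E\big\|(\mathbb I+tA)m(V)-\sqrt tAV\big\|^2=O\big(t^2\|A\|^2+d\,e^{-1/(64t)}\big).$$

The score of $V$ relative to $\mathcal N(0,\mathbb I+tA)$ is $\sqrt t(\mathbb I+tA)^{-1}$ times the vector on the left. The Gaussian logarithmic Sobolev inequality finishes the proof. ∎

## C Decomposition Proofs

For fixed $\pi$, the squared singular values of $M$ are the eigenvalues of

$$T=\mathbb E_{x\sim\mu}\,M(x,\cdot)\otimes M(x,\cdot),$$

an operator on $L_2(\pi)$ that is linear in $\mu$. We have $\sigma^2=\operatorname{tr}T$. The quantity $S$ is $\operatorname{tr}T$ times the von Neumann entropy of $T/\operatorname{tr}T$, and is therefore concave in $T$. Hence $\sigma$ and $\sqrt S$ are concave in $\mu$, and by symmetry in $\pi$. Put $\delta=L^{-4}$.

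*Proof of Lemma 3.* Extend $\Phi$ to unnormalized measures by making it homogeneous of degree one in each argument. It is then superadditive and nondecreasing in each argument. If $\nu\le\mu$ has mass $|\nu|$, then

$$\Phi(\nu,\pi)\le2\sqrt{|\nu|}\,\sigma(\mu,\pi).\tag{15}$$

Suppose that $J,J'$ witness instability. Let $\hat\mu$ average $N$ independent copies of $\mu_J$. Apply (4) and (5) with $\beta=\sqrt N$. For a suitable $N=\exp(O(\sqrt dL^{12}))$, the remainder $(\mu-\hat\mu)_+$ has expected mass at most $(\delta/8)^2$.

The $N$ sampled pieces, each with weight $1/N$, and the remainder together dominate $\mu$. Shrink them pointwise until they sum to $\mu$. Do the same, independently, for $\pi$.

By monotonicity, pairs of sampled pieces contribute at most $(1-\delta)\Phi(\mu,\pi)$ to the expected total potential. By superadditivity and (15), pairs containing a remainder contribute at most $\delta\sigma/2$. So some outcome splits $\mu\times\pi$ into at most $(N+1)^2$ products of total potential at most $(1-\delta/2)\Phi(\mu,\pi)$.

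Repeat on all unstable pieces for $\lceil2\log(2d)/\delta\rceil=O(L^5)$ levels. The unstable pieces that remain have total potential at most $\Phi(\mu,\pi)/(2d)\le\sigma/d$. ∎

*Proof of Lemma 4.* By the singular value decomposition, $M=\langle X^0(x),Y^0(y)\rangle$, where both vectors have second-moment matrix $\Sigma=\operatorname{diag}(s_i)$. We have $\operatorname{tr}\Sigma^2=1$ and $\operatorname{tr}\Sigma\le\sqrt d$. Apply Lemma 12 to $LX^0$ and $LY^0$. This gives decompositions $J,J'$ of information $O(\sqrt dL^3)$.

**Consequences of stability.** Each of the two terms of $\Phi$ loses at most $2\delta$ in expectation. By concavity, the same holds if only one side is decomposed. Since the mean of $\sigma^2$ is preserved,

$$\mathbb E\big(\sigma(\mu_J,\pi_{J'})-1\big)^2\le4\delta.\tag{16}$$

Let $\Sigma_J$ be the second-moment matrix of $X^0$ given $J$. In the singular basis, $T=\Sigma^2$, and the operator of $(\mu_J,\pi)$ is $T_J=\Sigma^{1/2}\Sigma_J\Sigma^{1/2}$. Write $t_J=\operatorname{tr}T_J$. The one-sided version of (16) gives $\mathbb E|t_J-1|\le4\sqrt\delta$. The second term of $\Phi$ gives

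$$\mathbb E\big[t_J\,\mathsf D(T_J/t_J\,\|\,T)\big]=S(\mu,\pi)-\mathbb ES(\mu_J,\pi)\le4\delta L,$$

where $\mathsf D(T'\|T)=\operatorname{tr}T'(\log T'-\log T)$. The quantum Pinsker inequality states that $\mathsf D(T'\|T)\ge\frac12\|T'-T\|_{\mathrm{tr}}^2$ for positive operators of trace one. Therefore

$$\mathbb E\|T_J-T\|_{\mathrm{tr}}=O(L^{-3/2}).\tag{17}$$

**Removing large directions.** Drop the coordinates with $s_i\le1/d$. They contribute at most $1/d$ to $\mathbb EM^2$. Group the others into $O(L)$ blocks $\{i:b\le s_i<2b\}$, indexed by powers of two $b$. Let $d_b$ be the size of block $b$.

Within block $b$, let $Q=Q_J$ project onto the eigenvectors of the corresponding diagonal block of $\Sigma_J$ with eigenvalues at most $4b$. Let $Q^\perp$ be the complementary projection within the blocks. Both vanish on the dropped coordinates. Define $Q'$ and $Q'^\perp$ likewise from $J'$.

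Let $\Delta$ be the diagonal matrix equal to $b$ on block $b$ and zero elsewhere. By construction, $\operatorname{tr}(Q^\perp\Delta\Sigma_J)\ge2\operatorname{tr}(Q^\perp\Delta\Sigma)$. Since $0\preceq Q^\perp\Delta\preceq\Sigma$,

$$\sum_bb\,\mathbb E\big[\|Q^\perp X^0_b\|^2\,\big|\,J\big]=\operatorname{tr}(Q^\perp\Delta\Sigma_J)\le2\operatorname{tr}\big(Q^\perp\Delta(\Sigma_J-\Sigma)\big)\le2\|T_J-T\|_{\mathrm{tr}},\tag{18}$$

where the subscript $b$ restricts a vector to block $b$.

Apart from the dropped coordinates, $M-\langle QX^0,Q'Y^0\rangle$ is the sum over blocks of

$$\langle Q^\perp X_b^0,Y_b^0\rangle+\langle QX_b^0,Q'^\perp Y_b^0\rangle.$$

By independence, these two terms have second moments at most $2b\,\mathbb E\|Q^\perp X_b^0\|^2$ and $4b\,\mathbb E\|Q'^\perp Y_b^0\|^2$. Cauchy–Schwarz over the blocks, together with (17) and (18) on both sides, gives

$$\mathbb E\big(M-\langle QX^0,Q'Y^0\rangle\big)^2=O(L^{-1/2}).\tag{19}$$

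The $(b,b')$ block of $Q\Sigma_JQ$ has operator norm at most $4\sqrt{bb'}$ and rank at most $d_b$. Hence

$$\|Q\Sigma_JQ\|^2\le2\sum_b\sum_{b'\le b}16\,bb'd_b\le64\sum_bb^2d_b\le64.\tag{20}$$

**The four properties.** Let $\bar x=\mathbb E[QX^0|J]$ and $X=QX^0-\bar x$. Define $\bar y$ and $Y$ likewise, and put $a=\langle\bar x,\bar y\rangle$. By (20), $\|A\|\le8$ and $\|\bar x\|^2\le8$, and similarly for $B$ and $\bar y$. In particular $|a|\le8$.

Given the labels, $LX$ and $LY$ are regular, so (12) gives (ii). The cross terms $\langle X,\bar y\rangle$ and $\langle\bar x,Y\rangle$ have second moments at most $8L^{-2}$. With (19) and (16), this gives (i). Lemma 13 applied to $LX$ with $t=\lambda/L^2$ gives (iii).

For (iv), the eigenvalues of $AB$ lie in $[0,L^{-4}]$ and sum to $s^2\le64$. Thus

$$\mathbb Ee^{\lambda\langle\hat X,\hat Y\rangle}=\det(\mathbb I-\lambda^2AB)^{-1/2}=e^{\lambda^2s^2/2}+o(1).$$

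Consequently $\langle\hat X,\hat Y\rangle$ has the moments of $sZ$ up to $o(1)$.

By Lemma 13, the cumulant of $X$ of order $r$ has norm $O_r(L^{2-r})$. A moment tensor is a sum, over set partitions, of tensor products of cumulants. Therefore

$$\|\mathbb EX^{\otimes r}-\mathbb E\hat X^{\otimes r}\|=O_r(1/L),\qquad\|\mathbb E\hat X^{\otimes r}\|=O_r(1),$$

and the same holds for $Y$. It follows that

$$\mathbb E\xi^r=\langle\mathbb EX^{\otimes r},\mathbb EY^{\otimes r}\rangle=\mathbb E\langle\hat X,\hat Y\rangle^r+o(1)=\mathbb E(sZ)^r+o(1).\qquad∎$$
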